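# Universal Approximation for Every Constant-Coefficient Boundary Value Problem in a Halfspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary Ehrenpreis–Palamodov Gaussian Processes (B-EPGPs) are built from exponential solutions of a boundary value problem. They are known to be universal for one class of scalar equations with Dirichlet or Neumann conditions, and were conjectured to be universal in general. We show that this fails and repair it: two explicit families of exact solutions have dense span for every constant-coefficient system and every boundary operator on a halfspace. We then give two algebraic conditions on the pair of operators under which exponential polynomials suffice. They are necessary and sufficient for all systems in two variables and, in any dimension, for all systems built from the normal derivative and one tangential operator. For example, B-EPGP is universal for the structurally damped plate with zero initial displacement exactly below critical damping.

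## 1 Introduction

A regression model whose features satisfy a partial differential equation (PDE) and its boundary condition (BC) exactly can never leave the closed span of those features. If that span misses a solution, no amount of data will recover it.

B-EPGP (Anonymous, 2027) uses finite sums of exponentials as features. Theorem 1 of that paper proves density for the operators $A_0(\partial')+\partial_n^2$ with a Dirichlet or Neumann condition, and the authors conjecture it for every boundary value problem. Their proof uses odd or even extension, so it needs a reflection symmetry. We use no symmetry and no well-posedness, and we allow the boundary to be characteristic. In that case the answer depends on the PDE and the BC jointly.

This paper makes four contributions:

1. We construct features with dense span for **every** system and **every** boundary operator, and we identify the annihilator of the solution space (Theorem 1).
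2. We give algebraic conditions on an individual pair of operators, in any dimension, under which exponential polynomials are dense (Theorem 2).
3. We prove that these conditions are necessary for a class containing all planar systems, all tangentially isotropic scalar problems, and the problems of the earlier theorem (Theorem 3, Corollary 4).
4. Outside that class, we settle all homogeneous problems and show that density is not determined by the complex geometry of the symbols (Proposition 5).

The features and results are in Section 4, examples in Section 4.2, and proofs in Appendix A.

## 2 The Problem

Write $x=(y,t)\in\mathbb R^d\times\mathbb R$, where $d=n-1\ge1$, with dual variable $z=(\zeta,\tau)$. Let $H=\{t\ge0\}$. Let $A$ and $B$ be matrices over $\mathbb C[z]$ with $k$ columns, and let $B$ have $r$ rows. We study

$$
\begin{cases}A(\partial)u=0&\text{in }H,\\ B(\partial)u=0&\text{on }\{t=0\}.\end{cases}\tag{BVP}
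$$

Let $\mathrm{Sol}\subset C^\infty(H)^k$ be the solution space, with the Fréchet topology of uniform convergence of all derivatives on compact subsets of $H$. Let $\mathrm{Exp}\subset\mathrm{Sol}$ consist of the solutions that are finite sums $\sum p_j(x)e^{x\cdot z_j}$ with polynomial $p_j$. In the scalar case it contains the original B-EPGP basis

$$
\sum_{\tau:\,A(\zeta,\tau)=0}w_\tau e^{y\cdot\zeta+t\tau},\qquad\text{where }\sum w_\tau B(\zeta,\tau)=0.\tag{B-EP}
$$

Polynomial factors are needed already for $A=\partial_t^2$, $B=1$, $u=t$. Corollary 4 gives conditions under which they can be dropped.

Two classical solutions show that $\mathrm{Exp}$ need not be dense. For $B=1$ and $A=\partial_t-\partial_y^2$ or $A=\partial_y\partial_t-1$, we have $\mathrm{Exp}=0$. Yet the first problem has Tychonoff's null solution, and the second has the Goursat solution $\sum_j y^jt^{j+1}/(j!\,(j+1)!)$.

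Density can also fail when $\mathrm{Exp}$ is large. Let $\Delta$ be the Laplacian in $y$, and take $A=(\partial_t-\Delta)(\partial_t-2\Delta)$ and $B=1$. Every $u\in\mathrm{Exp}$ obeys the nonlocal identity

$$(\partial_t-2\Delta)u(0,2)=(\partial_t-\Delta)u(0,1),$$

which a suitable null solution of the heat equation violates. We ask which features are missing in general, and for which pairs $(A,B)$ none are.

## 3 Related approaches to approximation by exact solutions

Without a BC, density of exponential polynomials on convex sets is due to Malgrange (1956) for one equation. For systems it follows from the fundamental principle of Ehrenpreis (1970) and Palamodov (1970). We follow their duality scheme. Harkonen et al. (2023) turned the principle into Gaussian process priors. Ciaś & Kalmes (2025; 2026) prove Runge theorems up to the boundary of closed sets, with no BC imposed on the approximants.

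The closest results are the theorem of Anonymous (2027) and the earlier cases in Huang et al. (2024). The latter treats heat and wave equations with Dirichlet or Neumann conditions, including some slabs and rectangles.

Several of our tools are borrowed. The contour integrals below are those of Hörmander (1983, Theorem 8.6.7), which generalize the example of Tychonoff (1935). Building power series solutions from normal forms goes back to Riquier; see Oberst (1990). Our Gaussian smoothing follows Baouendi & Treves (1981). Boiti & Nacinovich (1997) use Phragmén–Lindelöf principles on the characteristic variety to study existence for characteristic Cauchy problems. Our counterexamples use entire functions that are large in a single sector, in the manner of Mittag-Leffler.

## 4 The method: completing the B-EPGP basis

Put $R=\mathbb C[\zeta]$. Let $M$ be the module of rows in $R[\tau]^k$ modulo rows of the form $FA$. Let $N\subset M$ be the $R$-submodule generated by the rows of $B$.

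**Goursat features.** For $J\ge\deg_\tau B$, let $L_J$ be the $R$-module of rows of degree at most $J$ in $\tau$ whose class lies in $N$. Take $v=\sum_{j\le J}v_j(y)t^j$, with exponential-polynomial coefficients, such that $Y(\partial)v|_{t=0}=0$ for all $Y\in L_J$. This is a constant-coefficient system for the $v_j$ on $\mathbb R^d$, with no BC.

Let $\mathrm{NF}$ be the normal form for the reduced Gröbner basis of the rows of $A$. We use the lexicographic order $\tau>\zeta_1>\dots>\zeta_d$, with ties broken by component. With $\mathbf e_i$ the unit rows, set

$$u_i(x)=\sum_\alpha\frac{x^\alpha}{\alpha!}\,\mathrm{NF}(z^\alpha\mathbf e_i)(\partial)v(0).\tag{Goursat}$$

**Tychonoff features.** Let $\mathbb K$ be the algebraically closed field of Puiseux series in $s$ that converge for large $|s|$, and let $\deg$ denote the leading exponent. We use the following terms.

- An *arc* is a point $(\gamma,\tau_0)\in\mathbb K^d\times\mathbb K$.
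- The arc, or $\tau_0$, is *fast* if $\deg\tau_0>\max(0,\deg\gamma_1,\dots,\deg\gamma_d)$.
- Two series are *parallel* if their quotient tends to a number in $(0,\infty)$.
- A *wave* on the arc is a solution $W=p(x;s)e^{y\cdot\gamma(s)+t\tau_0(s)}$ of the PDE, with $p\in\mathbb K[x]^k$.

On a fast arc, use $w=\tau_0(s)$ as parameter, with any branch $s(w)$. Fix $\beta\in(0,1)$ with $\gamma=o(|w|^\beta)$, and a large $w_0$. For each wave on the arc, set

$$u_a(x)=\int_{\operatorname{Re}w=w_0}W(x;s(w))\,e^{-aw-w^\beta}\,dw,\qquad a>0.\tag{Tychonoff}$$

### 4.1 Theoretical results

For a continuous linear functional $\mu$ on $C^\infty(H)^k$, let $\hat\mu(z)$ be the row with entries $\mu_j(e^{x\cdot z})$.

**Theorem 1** (Universal approximation for every BVP). *For all $A$ and $B$, the Goursat and Tychonoff features belong to $\mathrm{Sol}$ and span a dense subspace. A functional $\mu$ annihilates $\mathrm{Sol}$ if and only if*

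$$\hat\mu(z)=F(z)A(z)+g(\zeta)B(z)$$

*with $F$ entire and $g$ entire of exponential type.*

In particular, one can choose countably many features with dense span and give them independent Gaussian weights with sufficiently small positive variances. The resulting prior has support exactly $\mathrm{Sol}$.

We now describe when $\mathrm{Exp}$ suffices. For an $R$-algebra $S$, put $M_S=M\otimes_RS$, and let $N_S\subset M_S$ be the $S$-span of the rows of $B$. Say that $q\in S[\tau]$ **cancels** if it annihilates no nonzero element of $N_S$. Explicitly, for $g\in S^r$, if $q\,gB$ is an $S[\tau]$-combination of the rows of $A$, then so is $gB$.

Let $V$ be an associated variety of $M$ that is neither a point nor a cylinder $V'\times\mathbb C$. Its projection to $\mathbb C^d$ has dimension $d_V=\dim V$. A generic affine map $\Pi:\mathbb C^d\to\mathbb C^{d_V}$ therefore has two properties:

- $|\zeta|\le C(1+|\Pi(\zeta)|)$ on $V$;
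- $z\mapsto\Pi(\zeta)$ makes $V$ a finite unramified covering over $\{\delta\ne0\}$, for some polynomial $\delta$ with $\delta(0)\neq0$.

For each such $V$, choose such a $\Pi$ and a nonempty open set $\Omega\subset\mathbb C^{d_V}\setminus\{0\}$. The *test arcs* are the fast arcs in $V$ with $\Pi(\gamma)=s\omega$ or $\Pi(\gamma)=(c+1/s)\omega$, where $\omega\in\Omega$ and $c\in\mathbb C$. For a scalar equation, they describe the roots that grow superlinearly or have a pole along a complex line of tangential frequencies.

**(C1)** For every $\zeta_0\in\mathbb C^d$ and $S=\mathbb C[[\zeta-\zeta_0]]$, every $q\in S[\tau]$ with $q(\zeta_0,\cdot)=1$ cancels.

**(C2)** The choices above can be made so that the following holds for every test arc $(\gamma,\tau_0)$ and $S=\mathbb K[[\zeta-\gamma]]$: if $q\in S[\tau]$ and all roots of $q(\gamma,\cdot)$ are parallel to $\tau_0$, then $q$ cancels.

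Condition (C2) takes the place of reflection symmetry. It implies that each wave on a test arc can be completed to a solution of (BVP) by waves that are not parallel to it.

**Theorem 2** (Sufficiency). *For all $A$ and $B$, conditions (C1) and (C2) imply that $\mathrm{Exp}$ is dense in $\mathrm{Sol}$.*

**Theorem 3** (Classification). *Suppose the entries of $A$ and $B$ are polynomials in $\tau$ and one nonconstant polynomial $h(\zeta)$. This always holds when $n=2$. Then $\mathrm{Exp}$ is dense in $\mathrm{Sol}$ if and only if (C1) and (C2) hold.*

For scalar operators the conditions can be read off from the roots.

**Corollary 4.** *Let $A\ne0$ and $B$ be scalar. Write $A/\gcd(A,B)=a(\zeta)P(\zeta,\tau)$, where the coefficients of $P\in R[\tau]$ are coprime. Then $\mathrm{Exp}$ is dense unless $P$ is nonconstant and one of the following holds:*

*(a) $P(\zeta_0,\cdot)$ is a nonzero constant for some $\zeta_0\in\mathbb C^d$;*

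*(b) for a dense set of $\omega\in\mathbb C^d$, the roots of $P(s\omega,\cdot)$ are all fast and mutually parallel.*

*In the setting of Theorem 3, density fails in both exceptional cases.*

*If $A$ is square-free and monic in $\tau$, and the remainder of $B$ modulo $A$ has coprime coefficients, then the closed span of (B-EP) equals the closure of $\mathrm{Exp}$.*

### 4.2 Examples: heat, plate and wave equations

If $A=\tau^2+A_0(\zeta)$ and $B$ is coprime to $A$, then $P=A$ is monic and its roots are opposite. Neither exception occurs. For $A_0\ne0$, this recovers the theorem of Anonymous (2027) and extends it, with the original basis, to all Robin and oblique conditions $\partial_t+b(\partial_y)$ coprime to $A$. Table 1 lists further cases.

Table 1: Corollary 4 for the condition $u(y,0)=0$. All these boundaries are characteristic. Here $h=\zeta\cdot\zeta$ and $\eta\ge0$.

| Equation | $A(\partial)$ | Roots | Exp dense? |
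|---|---|---|---|
| Heat | $\partial_t-\Delta$ | $h$ | No, by (b) |
| Damped plate | $\partial_t^2-2\eta\Delta\partial_t+\Delta^2$ | $(\eta\pm\sqrt{\eta^2-1})h$ | Exactly if $\eta<1$ |
| Strongly damped wave | $\partial_t^2-\Delta\partial_t-\Delta$ | $\sim h$ and $\sim-1$ | Yes |
| Pseudoparabolic | $(1-\Delta)\partial_t-\Delta$ | $h/(1-h)$ | No, by (a) |

The hypothesis on $h$ cannot be removed from Theorem 3.

**Proposition 5.** *(i) If each row of $A$ and of $B$ is homogeneous, then polynomial solutions are dense in $\mathrm{Sol}$.*

*(ii) Let $n=3$, $B=1$ and $A_\pm=(\partial_t-\partial_{y_1}^2)^2\pm\partial_{y_2}^2$. Then $\mathrm{Exp}$ is dense for $A_+$ and not for $A_-$.*

Part (i) covers the Dirichlet problem for the wave operator $\partial_{y_1}\partial_t-\partial_{y_2}^2$, although (a) holds at $\zeta_0=(0,1)$. The symbols in part (ii) differ only by the substitution $\zeta_2\mapsto i\zeta_2$.

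## 5 Conclusions and limitations

Every constant-coefficient boundary value problem in a halfspace has a prior with full support built from explicit exact solutions. The examples of Goursat and Tychonoff represent the only two kinds of solution that exponential polynomials can miss. For planar systems, and for systems built from one tangential operator, (C1) and (C2) decide whether any are missed.

**Limitations.** For general pairs with $n\ge3$, Theorem 1 gives an exact analytic test for density, but our algebraic conditions are only sufficient. By Proposition 5(ii), no criterion invariant under complex linear changes of $\zeta$ can be necessary and sufficient there. We give no approximation rates or experiments, and we do not treat polyhedra.

## A Mathematical background and proofs

### A.1 The fundamental principle and other tools

The letter $C$ denotes constants that may change. A functional $\mu$ is a row of distributions with compact support in $H$. For some $T>0$, the row $\hat\mu$ and each of its derivatives satisfy a bound

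$$|\hat\mu(z)|\le C(1+|z|)^C\exp\big(C|\operatorname{Re}\zeta|+T(\operatorname{Re}\tau)_+\big).\tag{1}$$

By Hahn–Banach, a subspace of $\mathrm{Sol}$ is dense exactly when every $\mu$ annihilating it annihilates $\mathrm{Sol}$.

For a convex, positively homogeneous $\varphi:\mathbb C^n\to\mathbb R$, let $\mathcal O_\varphi$ consist of the entire functions, or rows, bounded by $C(1+|z|)^Ce^{\varphi(z)}$. Write $G\equiv G'$ if $G-G'=FA$ with $F$ entire.

**Theorem 6** (Ehrenpreis, Palamodov; see Hörmander, 1990, §§7.6–7.7). *List the associated varieties of $M$, with suitable repetitions, as $V_i$. There are columns $p_i\in\mathbb C[x,z]^k$ such that the finitely many operators $D_iG=\sum_jp_{ij}(\partial_z,z)G_j$, with derivatives acting first, have these properties.*

*(i) A holomorphic germ $G$ at $z_0$ has the form $FA$ if and only if each $D_iG$ vanishes on $V_i$ near $z_0$.*

*(ii) If an entire row $G$ has this form at every point, then $G=FA$ with $F$ entire. If $G\in\mathcal O_\varphi$, one can take $F\in\mathcal O_\varphi$.*

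*(iii) If $G$ is entire and $|D_iG|\le C(1+|z|)^Ce^\varphi$ on each $V_i$, then $G\equiv G'$ for some $G'\in\mathcal O_\varphi$.*

*For a radical ideal one can take $D_i=1$.*

For $z\in V_i$, the function $p_i(x,z)e^{x\cdot z}$ solves the PDE, and $\mu$ takes the value $D_i\hat\mu(z)$ on it. We also have

$$\hat\mu\equiv g(\zeta)B\ \text{ with } g\text{ entire}\quad\Longrightarrow\quad\mu(\mathrm{Exp})=0.\tag{2}$$

Indeed, for $u\in\mathrm{Exp}$ the number $\mu(u)$ depends on finitely many jets of $\hat\mu=FA+gB$. We may replace $F$ and $g$ by polynomials with the same jets, and then $\mu(u)=(FA+gB)(\partial)u(0)=0$.

We use three facts from commutative algebra (Matsumura, 1986, §§8, 24). In each, $X$ is a finitely generated module over a Noetherian ring.

- **Krull.** For an ideal $I$, the intersection $\bigcap_jI^jX$ consists of the elements killed by a member of $1+I$. In particular, over a complex polynomial ring, each finite-dimensional subspace of $X$ injects into a finite-dimensional quotient module.
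- **Chevalley.** Over a complete local ring with maximal ideal $\mathfrak m$, let $X_i$ be decreasing submodules with intersection $X_\infty$. For each $j$, some $X_i$ lies in $X_\infty+\mathfrak m^jX$.
- **Generic freeness.** If the ring is $D[\tau]$ with $D$ a domain, then $X$ becomes free over $D$ after one nonzero element of $D$ is inverted.

### A.2 Tangential functionals

Call a row *tangential* if it is a polynomial in $\tau$ whose coefficients are entire functions of exponential type in $\zeta$. Equivalently, it lies in $\mathcal O_{C|\zeta|}$ for some $C$. Say that it is *locally in $L_J$* if near each $\zeta_0$ it is a combination of elements of $L_J$ with coefficients holomorphic in $\zeta$.

**Lemma 7.** *Let $\hat\mu\equiv G$ with $G$ tangential.*

*(a) Every entire solution $u$ of the PDE satisfies $\mu(u)=G(\partial)u(0)$.*

*(b) If $G$ is locally in $L_J$, then $\mu(\mathrm{Sol})=0$.*

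*Proof.* By Theorem 6(ii), $\hat\mu=FA+G$ with $F\in\mathcal O_\varphi$ and $\varphi=C|\zeta|+T(\operatorname{Re}\tau)_+$. Expand $F=\sum F_\alpha(\tau)\zeta^\alpha$. Cauchy's estimates give

$$|F_\alpha(\tau)|\le \frac{C^{|\alpha|+1}}{\alpha!}(1+|\tau|)^Ce^{T(\operatorname{Re}\tau)_+}.$$

By the Paley–Wiener–Schwartz theorem, $F_\alpha=\hat\nu_\alpha$ for distributions $\nu_\alpha$ supported in $[0,T]$. Fourier inversion gives $|\nu_\alpha(\psi)|\le C^{|\alpha|+1}\|\psi\|_{C^j[0,T]}/\alpha!$, with $j$ independent of $\alpha$.

Consider smooth functions $v$ on $\mathbb C^d\times[0,\infty)$ that are holomorphic in $y$. The functional $\langle F,v\rangle=\sum_\alpha\nu_\alpha(\partial_y^\alpha v(0,\cdot))$ is bounded by a multiple of the $C^j$ norm on $K_\rho=\{y\in\mathbb C^d:|y|\le\rho\}\times[0,T]$, for large $\rho$. The identity

$$\mu(v)=\langle F,A(\partial)v\rangle+G(\partial)v(0)\tag{3}$$

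holds for exponentials, hence for polynomials, and hence by density for all such $v$. This proves (a).

For (b), apply Theorem 6(ii) in the variables $\zeta$ to generators of $L_J$. It gives $G\equiv gB$ with $g$ of exponential type, so we may assume $G=gB$. For large $\rho$, the last term of (3) is then bounded by a multiple of $\sup_{|y|\le\rho}|B(\partial)v(y,0)|$. We also take $\rho$ so large that $K_\rho$ contains the support of $\mu$.

Let $u\in\mathrm{Sol}$. Take $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $|\xi|\le4\rho$, and put

$$u_\lambda(y,t)=(\lambda/\pi)^{d/2}\int_{\mathbb R^d} e^{-\lambda(y-\xi)\cdot(y-\xi)}\chi(\xi)u(\xi,t)\,d\xi.$$

This smoothing commutes with derivatives. Both $A(\partial)(\chi u)$ and $B(\partial)(\chi u)|_{t=0}$ vanish for $|\xi|<4\rho$. For complex $|y|\le\rho$ and real $|\xi|\ge4\rho$, we have $\operatorname{Re}\,(y-\xi)\cdot(y-\xi)\ge8\rho^2$. Hence the right side of (3), with $v=u_\lambda$, tends to zero as $\lambda\to\infty$. The left side tends to $\mu(\chi u)=\mu(u)$. □

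### A.3 Growth along arcs

Fix $\gamma\in\mathbb K^d$. Only finitely many Puiseux series occur at a time, so after replacing $s$ by a power we treat them as Laurent series. Put $\kappa=\max(0,\deg\gamma_1,\dots,\deg\gamma_d)$.

A function $f$, holomorphic for large complex $s$, is *tame* if $|f|\le|s|^Ce^{C|\gamma(s)|}$ for large $|s|$. This notion is invariant under reparametrization. For an integer $m>\kappa$ and $c\neq0$, say that $f$ is *governed by* $w=cs^m$ if, for large $|s|$,

$$|f(s)|\le|s|^C\exp\big(C|s|^\kappa+C(\operatorname{Re}w+C|s|^{m-1})_+\big).$$

Let $W$ be a wave on $(\gamma,\tau_0)$. By (1), $\mu(W)$ is tame if $\tau_0$ is not fast. Otherwise it is governed by any monomial parallel to $\tau_0$. Define

$$I_f(\theta)=\limsup_{\varrho\to\infty}\varrho^{-m}\log^+|f(\varrho e^{i\theta})|.$$

**Lemma 8.** *Let $f$ be governed by $w=cs^m$. On each interval where $\operatorname{Re}(ce^{im\theta})>0$, the function $I_f$ is a constant multiple of $\operatorname{Re}(ce^{im\theta})$. Elsewhere it vanishes. If $I_f=0$ everywhere, then $f$ is tame.*

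*Proof.* We have $0\le I_f\le C(\operatorname{Re}(ce^{im\theta}))_+$. On one of the intervals, put $\phi=\arg w\in(-\pi/2,\pi/2)$. Trigonometric convexity of the indicator (Levin, 1996, Lecture 8) says that $I_f/\cos\phi$ is a convex function of $\tan\phi\in\mathbb R$. It is bounded, so it is constant.

Suppose $I_f=0$, and put $\beta=1-1/(2m)$. In each sector $\operatorname{Re}w\ge0$, with a disc removed, $fe^{-w^\beta}$ is of exponential type in $w$. It is bounded on the boundary and has nonpositive indicator on the positive axis, so it is bounded by Phragmén–Lindelöf. Together with the assumed bound in the other sectors, this gives $\log|f|\le C|w|^\beta$ for all large $s$.

Choose $\varepsilon>0$ with $\beta(\pi/2+\varepsilon)<\pi/2$. Outside the sectors $|\arg w|<\pi/2+\varepsilon$, the tame bound holds by assumption. In each of these sectors, $fw^{-C}e^{-Cw^{\kappa/m}}$ has order at most $\beta$ and, for large $C$, is bounded on the boundary. Phragmén–Lindelöf bounds it inside. □

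**Lemma 9.** *(a) If $\mu$ annihilates the Tychonoff features of a wave $W$ on a fast arc, then $\mu(W)$ is tame.*

*(b) If $\mu(\mathrm{Exp})=0$ and (C2) holds, then $\mu(W)$ is tame for every wave on a test arc.*

*Proof.* (a) Reparametrize so that $\tau_0=s^m=w$, and fix a branch $s(w)$. The function $\Phi(w)=\mu(W)e^{-w^\beta}$ is a Schwartz function on the line $\operatorname{Re}w=w_0$. By assumption,

$$\psi(a)=\frac1{2\pi i}\int_{\operatorname{Re}w=w_0}\Phi(w)e^{-aw}\,dw$$

vanishes for $a>0$. Fourier inversion gives $\Phi(w)=\int_{-\infty}^0\psi(a)e^{aw}\,da$ on the line. The right side is bounded and continuous for $\operatorname{Re}w\ge w_0$ and holomorphic inside, so it equals $\Phi$ there. This holds for every branch. Hence $I_{\mu(W)}=0$, and Lemma 8 applies.

(b) Let $W$ lie on the test arc $(\gamma,\tau_0)$, and put $S=\mathbb K[[\zeta-\gamma]]$. The boundary value of a wave over $\gamma$ is $e^{-y\cdot\gamma}B(\partial)W|_{t=0}\in\mathbb K[y]^r$. The $\mathbb K$-dual of this space is $S^r$, acting by differentiation at $0$.

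We first show that the boundary value of $W$ lies in the span of those of waves on arcs $(\gamma,\tau')$ with $\tau'$ not parallel to $\tau_0$. Let $g\in S^r$ annihilate that span. Fix such a $\tau'$, and let $\mathfrak n\subset S[\tau]$ be the maximal ideal of $(\gamma,\tau')$. Waves on this arc are exactly the linear forms on the spaces $M_S/\mathfrak n^jM_S$. Thus $gB\in\bigcap_j\mathfrak n^jM_S$, and by Krull's theorem the annihilator of $gB\in M_S$ is not contained in $\mathfrak n$.

The image of this annihilator in $\mathbb K[\tau]$ is a principal ideal. It is generated by $q(\gamma,\cdot)$ for some $q$ in the annihilator, and we have shown that all roots of $q(\gamma,\cdot)$ are parallel to $\tau_0$. By (C2), $gB=0$ in $M_S$. So $g$ annihilates the boundary value of $W$, as required.

We obtain finitely many waves $W_j$ over $\gamma$, none parallel to $W$, such that $W+\sum W_j\in\mathrm{Exp}$ for every large complex $s$. Apply $\mu$ and group the fast terms into parallel classes. One class consists of $\mu(W)$ alone. It remains to prove that *if functions governed by pairwise nonparallel monomials have a tame sum, then each is tame.*

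Let $m$ be the largest degree of these monomials, and compute all indicators with this $m$. Tame terms and terms of lower degree have indicator zero. Suppose some indicator is positive on an interval. By Lemma 8, each positive indicator is locally of the form $T_j\operatorname{Re}(c_je^{im\theta})$ with $T_j>0$, and the $c_j$ have distinct arguments. So at some $\theta$, one indicator is positive and strictly larger than all the others. This is impossible, because that function is a tame function minus the sum of the others. Hence the terms of degree $m$ are tame by Lemma 8. Remove them and use induction. □

### A.4 From arcs to the characteristic variety

**Lemma 10.** *Suppose that $\mu$ annihilates all Tychonoff features, or that $\mu(\mathrm{Exp})=0$ and (C2) holds. Then $\hat\mu\equiv G$ for a tangential row $G$.*

*Proof.* Put $V=V_i$ and $f=D_i\hat\mu$. By Theorem 6(iii), it suffices to prove

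$$|f|\le C(1+|z|)^Ce^{C|\zeta|}\quad\text{on }V.\tag{4}$$

This is trivial if $V$ is a point.

Suppose $V=V'\times\mathbb C$. We claim that for $\zeta\in V'$, the function $f(\zeta,\cdot)$ is a polynomial of degree bounded independently of $\zeta$. Under the first hypothesis, Lemma 9(a) on the arc $(\zeta,s)$ shows that it is a polynomial, and (1) on the imaginary axis bounds its degree. Under the second, $\partial_\tau^j(p_ie^{x\cdot z})$ solves the PDE for $z\in V$ and vanishes to order at least $j-\deg_\tau p_i$ at $t=0$. It lies in $\mathrm{Exp}$ for a fixed large $j$, so $\partial_\tau^jf=0$ on $V$. Interpolation at fixed values of $\tau$ now gives (4).

For the remaining $V$, use $\Pi$, $\delta$ and $\Omega$ from Section 4.1. Let $\Phi$ be an elementary symmetric function of the values of $f$ on the fibers of the covering. It is holomorphic on $\{\delta\ne0\}$. Fix $\omega\in\Omega$. Near $\lambda=\infty$ and near the zeros of $\delta(\lambda\omega)$, the sheets over $\lambda\omega$ are arcs, and the fast ones are test arcs. By Lemma 9, $f$ is tame on all of them. Therefore $(\delta^j\Phi)(\lambda\omega)$ is entire of exponential type in $\lambda$, for some $j$ depending on $\omega$.

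Let $\Phi_{j,l}$ be the homogeneous Taylor term of degree $l$ of $\delta^j\Phi$ at $0$. The closed sets

$$\{\omega:\ |\Phi_{j,l}(\omega)|\le C^{l+1}/l!\ \text{ for all }l\},\qquad j,C\in\mathbb N,$$

cover $\Omega$. By Baire's theorem, one of them contains a ball. A polynomial of degree $l$ bounded by $1$ on that ball is bounded by $C^l$ on the unit ball. So some $\delta^j\Phi$ extends to an entire function of exponential type.

The values of $f$ are the roots of a monic polynomial with coefficients $\pm\Phi$. Hence, for $b=(\delta\circ\Pi)^j$ with $j$ large, $|bf|\le Ce^{C|\zeta|}$ on $V$. Theorem 6(iii) for the ideal $I(V)$ gives a tangential $f_1$ equal to $bf$ on $V$. Locally $f_1$ lies in the ideal generated by $b$ and $I(V)$. By Theorem 6(ii), $f_1=bf_2$ on $V$ with $f_2$ tangential. Since $V$ is irreducible and $b$ does not vanish identically on it, $f=f_2$ on $V$. This proves (4). □

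### A.5 Proof of Theorem 1

*The features are solutions.* In (Tychonoff), we have $\operatorname{Re}w^\beta\ge\cos(\beta\pi/2)|w|^\beta$. So the integral converges with all its $x$-derivatives and solves the PDE. Moving the contour to the right shows that $u_a=0$ for $t<a$. Thus $u_a$ satisfies every BC.

For (Goursat), give polynomial rows the norm

$$\Big\|\sum c_{\alpha i}z^\alpha\mathbf e_i\Big\|=\sum|c_{\alpha i}|\,\varrho^\alpha\varrho_i'.$$

Choose the weights, all at least $1$, successively large: first those of the components, then those of $\zeta_d,\dots,\zeta_1,\tau$. We can arrange that the leading term of each Gröbner basis element has at least the norm of its remaining terms. No reduction step then increases the norm, so

$$\|\mathrm{NF}(Y)\|\le\|Y\|.\tag{5}$$

Since $v$ has exponential type, large weights also give $|Y(\partial)v(0)|\le C\|Y\|$. Hence the series defines an entire function $u$, and

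$$Y(\partial)u(0)=\mathrm{NF}(Y)(\partial)v(0)\quad\text{for all rows }Y.$$

It follows that $A(\partial)u=0$. The normal form does not raise the degree in $\tau$, so $Y-\mathrm{NF}(Y)\in L_J$ whenever $\deg_\tau Y\le J$. Thus $u$ and $v$ have the same normal derivatives up to order $J$ at $t=0$. In particular, $u\in\mathrm{Sol}$.

*Density.* Let $\mu$ annihilate both families. Lemma 10 gives $\hat\mu\equiv G$ with $G$ tangential. Take $J\ge\max(\deg_\tau G,\deg_\tau B)$. By Lemma 7(a) and the equality of normal derivatives, $G(\partial)v(0)=0$ for every $v$ allowed in (Goursat). Theorem 6(i), applied to generators of $L_J$ in the variables $\zeta$, shows that $G$ is locally in $L_J$. By Lemma 7(b), $\mu(\mathrm{Sol})=0$.

The proof of that lemma also gives $\hat\mu\equiv gB$ with $g$ of exponential type. Conversely, such a row $gB$ is tangential and locally in $L_J$, so Lemma 7(b) applies to it. □

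### A.6 Proof of Theorem 2

Let $\mu(\mathrm{Exp})=0$. By Lemma 10, $\hat\mu\equiv G$ with $G$ tangential. Choose $J$ as above. By Lemma 7(b), it suffices to show that $G$ is locally in $L_J$.

Let $M_J\subset M$ be the image of the rows of degree at most $J$ in $\tau$. Put $Q=M_J/N$, a finitely generated $R$-module. For $\zeta_0\in\mathbb C^d$, put $S=\mathbb C[[\zeta-\zeta_0]]$, let $\mathfrak m$ be the ideal of $\zeta_0$, and put $M_S^\infty=\bigcap_j\mathfrak m^jM_S$. By Krull's theorem over $S[\tau]$, (C1) says that $N_S\cap M_S^\infty=0$.

*Step 1: $G\in N_S+M_S^\infty$ at every $\zeta_0$.* The image of $N$ in $M/\mathfrak m^jM$ is finite-dimensional. Suppose the image of $G$ lies outside it. By Krull's theorem, there is a linear form that factors through a finite-dimensional quotient module of $M/\mathfrak m^jM$, kills $N$, and does not kill $G$. This form is $Y\mapsto Y(\partial)u(0)$ for some $u\in\mathrm{Exp}$ annihilated by $\mathfrak m^j(\partial_y)$. Lemma 7(a) gives $\mu(u)\ne0$, a contradiction.

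So $G\in N_S+\mathfrak m^jM_S$ for all $j$. Apply Chevalley's lemma to the submodules $Z\cap\mathfrak m^jM_S$ of $Z=M_J\otimes S$. It gives $G\in N_S+(Z\cap M_S^\infty)+\mathfrak m^jZ$ for all $j$. Krull's theorem proves the claim.

*Step 2: $G\in N_S$ at every $\zeta_0$.* Let $I(G)$ be the ideal of all $b\in R$ such that $bG\in N_S$ at every $\zeta_0$. Suppose it is proper. A maximal member of the family of proper ideals $I(bG)$, $b\in R$, is prime. Replacing $G$ by $bG$ preserves Step 1, so we may assume that $I(G)=\mathfrak p$ is prime.

Let $M'\subset M$ be the submodule killed by $\mathfrak p$. By generic freeness, $M'$ becomes free over $R/\mathfrak p$ after some $b_0\notin\mathfrak p$ is inverted.

Let $b_0(\zeta_0)\ne0$, and write $G=Y+X$ with $Y\in N_S$ and $X\in M_S^\infty$. Then $\mathfrak pX\subset N_S\cap M_S^\infty=0$, so $X\in M'\otimes S$ by flatness. Some $q\in1+\mathfrak mS[\tau]$ kills $X$, whence

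$$X=(1-q)^jX\in\mathfrak m^j(M'\otimes S)\quad\text{for all }j.$$

The module $M'\otimes S$ is free over $S/\mathfrak pS$, so $X=0$.

Formal power series are faithfully flat over convergent ones. Thus $G$, as a section of the coherent analytic sheaf defined by $Q$, is supported in $\{b_0=0\}$. By the analytic Nullstellensatz, a power of $b_0$ kills each of its germs. One exponent works everywhere, by flatness and because the kernels of $b_0^j$ on $Q$ stabilize. Hence $b_0^j\in\mathfrak p$, a contradiction.

By faithful flatness again, Step 2 says that $G$ is locally in $L_J$. □

### A.7 Proof of Theorem 3

Sufficiency is Theorem 2. Assume that $\mathrm{Exp}$ is dense. Write $A=\tilde A(\sigma,\tau)$ and $B=\tilde B(\sigma,\tau)$ with $\sigma=h(\zeta)$. Define $\tilde M$ and $\tilde N$ over $\mathbb C[\sigma]$ as in Section 4, and put $\tilde Q=\tilde M/\tilde N$. The ring $R$ is faithfully flat over $\mathbb C[\sigma]$, since it is torsion-free and $h$ is surjective.

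*Step 1: (C1) in the variable $\sigma$.* Fix $\sigma_0\in\mathbb C$, and put $\varpi=\sigma-\sigma_0$ and $U=\mathbb C[[\varpi]]$. Suppose $0\neq X\in\tilde N_U\cap\tilde M_U^\infty$. Multiplication by $\varpi$ is bijective on $\tilde M_U^\infty$, because each element is killed by a member of $1+\varpi U[\tau]$. By Krull's theorem, the elements $\varpi^{-j}X$ do not all lie in $\tilde N_U$.

Their classes in $\tilde Q\otimes U$ are killed by powers of $\varpi$, so by flatness they lie in $\tilde Q$. Polynomials coprime to $\varpi$ act invertibly on such torsion elements. Hence $\tilde Q$ contains a nonzero element divisible by every nonzero polynomial in $\sigma$. Represent it by a row $Y$. By faithful flatness, $Y$ is nonzero in $M/N$.

Each $u\in\mathrm{Exp}$ is killed by a nonzero polynomial in $h(\partial_y)$, so $Y(\partial)u(0)=0$. On the other hand, $Y\notin L_J$ for $J\ge\max(\deg_\tau Y,\deg_\tau B)$. By Krull's theorem, some $v$ allowed in (Goursat) has $Y(\partial)v(0)\ne0$. The same holds for its Goursat feature, contradicting density. Thus

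$$\tilde N_U\cap\tilde M_U^\infty=0.\tag{6}$$

*Step 2: (C1).* Let $S=\mathbb C[[\zeta-\zeta_0]]$ and $\sigma_0=h(\zeta_0)$. Then $S$ is flat over $U$. By (6) and Chevalley's lemma, for each $j$ there is an $i$ with $\tilde N_U\cap\varpi^i\tilde M_U\subset\varpi^j\tilde N_U$. Flatness gives $N_S\cap\varpi^iM_S\subset\varpi^jN_S$.

Every $U/(\varpi^i)$-module is a direct sum of cyclic modules. So $M_S/\varpi^iM_S$ is a direct sum of cyclic $S$-modules, and therefore $M_S^\infty\subset\varpi^iM_S$. Hence $N_S\cap M_S^\infty\subset\bigcap_j\varpi^jN_S=0$.

*Step 3: an algebraic relation if (C2) fails.* By flat base change (Matsumura, 1986, Theorem 23.2), the associated varieties of $M$ are components of the preimages of those of $\tilde M$. Each is a cylinder, or has $\tau$ constant, or is a hypersurface projecting dominantly to $\mathbb C^d$. Only the last kind carries test arcs. For these, take $\Pi(\zeta)=\zeta-\zeta_*$ with $\zeta_*$ generic, and let $\Omega$ be the set where the leading form of $h$ is nonzero. Then $h(\gamma)$ is nonconstant on every test arc.

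Suppose that some $q$ as in (C2) does not cancel, on a test arc $(\gamma,\tau_0)$. The ring $S=\mathbb K[[\zeta-\gamma]]$ contains $\mathbb C(\sigma)$. By Hensel's lemma, it contains an algebraic closure $K$ of this field. The module $\tilde M_K$ is a direct sum of a free $K[\tau]$-module and modules $K[\tau]/(\tau-\tau_j)^{n_j}$. Let $M^\parallel$ be the sum of the torsion summands for which $\tau_j(\gamma)$ is parallel to $\tau_0$.

After tensoring with $S$, multiplication by $q$ is injective on all other summands. Its kernel therefore meets $N_S$ inside $(M^\parallel\cap\tilde N_K)\otimes_KS$. So there is $\nu\in K^r$ such that, in $\tilde M_K$,

$$\nu\tilde B\ne0,\qquad q_0\,\nu\tilde B=0,\qquad q_0=\prod_j(1-\tau/\tau_j)^{n_j}.\tag{7}$$

Here and below, $j$ runs over the summands of $M^\parallel$.

Suppose $\gamma$ is bounded, and let $\sigma_0=\lim h(\gamma(s))$. All coefficients in (7), including those expressing $q_0\nu\tilde B$ through the rows of $\tilde A$, expand as Laurent series in some $\varpi^{1/l}$. Each $\tau_j$ is unbounded, so the product $q_1$ of the conjugates of $q_0$ lies in $1+\varpi U[\tau]$. Clear denominators and split $q_1\nu\tilde B=0$ along the basis $1,\varpi^{1/l},\dots,\varpi^{(l-1)/l}$. By (6), every component of $\nu\tilde B$ vanishes. This contradicts (7).

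*Step 4: a separating functional.* It remains to treat unbounded $\gamma$, so that $\sigma\to\infty$. Some linear form on one summand of $M^\parallel$, say the first, is nonzero on $\nu\tilde B$. It defines a wave

$$W=p(t)e^{y\cdot\gamma+t\tau_1},\qquad p\in K[t]^k,$$

whose boundary value $b\in K^r$ satisfies $\nu b\ne0$.

Write $\sigma=\rho^l$ so that all the algebraic functions involved are Laurent series in $\rho$. Let $w=c\rho^m$ be the leading term of $\tau_1$. Then $m\ge1$, and $\tau_j=\lambda_jw+O(|\rho|^{m-1})$ with $\lambda_j>0$. Put $\beta=1-1/(2m)$ and choose $\varepsilon>0$ with $\beta(\pi/2+\varepsilon)<\pi/2$. Let $\Sigma$ be one of the sectors $|\arg w|<\pi/2+\varepsilon$ in the $\rho$-plane. For large $\rho\in\Sigma$, the function $E=\exp(w-w^\beta)$ satisfies

$$|E|\le\exp(\operatorname{Re}\tau_j/\lambda_j)\quad\text{for every }j.\tag{8}$$

Take a smooth $\chi$, with bounded derivatives, supported far out in $\Sigma$, and equal to $1$ for large $\rho\in\Sigma$ with $\operatorname{Re}w\ge0$. On the support of $d\chi$, the row $E\nu$ and its derivatives decay faster than every power of $\rho$. Hence $v=(\pi\rho)^{-1}*(E\nu\,\bar\partial\chi)$ is bounded with all its derivatives, and $\chi E\nu-v$ is entire. So is

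$$g(\sigma)=\sum_{\rho^l=\sigma}(\chi E\nu-v)(\rho).$$

Using local branches of $\rho=h(\zeta)^{1/l}$, we obtain

$$D_i\big(g(h)B\big)=\sum_{\rho^l=h(\zeta)}\chi(\rho)\,D_i(E\nu B)+O\big((1+|z|)^C\big).$$

Let $z\in V_i$. If $\tau$ is none of the $\tau_j(\rho)$, then (7) shows that the germ $E\nu B$ has the form $FA$, so its term vanishes. Otherwise (8) bounds the term by $C(1+|z|)^Ce^{T(\operatorname{Re}\tau)_+}$, where $T=\max_j\lambda_j^{-1}$. Theorem 6(iii) and the Paley–Wiener–Schwartz theorem give a functional $\mu$, supported in $\{0\}\times[0,T]$, with $\hat\mu\equiv g(h)B$.

By (2), $\mu(\mathrm{Exp})=0$. However, $\mu(W)=g(\sigma)b$. On the central ray of $\Sigma$, the term $E(\rho)\nu b$ dominates, since every other root $\rho'\in\Sigma$ of $\sigma$ has a fixed nonzero value of $\arg w$. Thus $\log|\mu(W)|\sim|w|$ on that ray. Since $\tau_1$ is fast, $\mu(W)$ is not tame. By Lemma 9(a), $\mu$ is nonzero on a Tychonoff feature. This contradicts density, so (C2) holds. □

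### A.8 Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* The rings $S$ in (C1) and (C2) are factorial and flat over $R$. By flatness, the submodule of $M_S$ generated by $B$ is $S[\tau]/(aP)$, with $N_S$ the image of the constants. Also by flatness, the coefficients of $P$ remain coprime in $S$.

Each $q$ in (C1) or (C2) has a unit coefficient. By Gauss's lemma, such a $q$ fails to cancel exactly when $P$ is nonconstant and divides $q$. If $P$ is constant, both conditions hold. Assume it is not. Then (C1) fails exactly in case (a). The requirement in (C2) fails on a test arc exactly when all roots of $P(\gamma,\cdot)$ are parallel to $\tau_0$.

Restrict to directions $\omega$ at which the leading forms of the nonzero coefficients of $P$ do not vanish. By the Newton polygon, the leading terms of the roots of $P(\zeta_*+s\omega,\cdot)$ do not depend on $\zeta_*$. So (b) violates (C2) for every choice of test arcs.

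If (a) and (b) both fail, choose an open set $\Omega$ of such directions in which the roots are not all fast and mutually parallel. This handles the test arcs with unbounded $\gamma$. The common zeros of the coefficients of $P$ have codimension at least two. Taking $\zeta_*$ generic and shrinking $\Omega$, we may assume that the lines $\zeta_*+\mathbb C\omega$ miss them. If $\gamma\to\zeta_0$, then $P(\zeta_0,\cdot)$ is nonzero and has a root. So $P(\gamma,\cdot)$ has a bounded root, which is not parallel to $\tau_0$. Hence (C2) holds. Theorems 2 and 3 give the first two assertions.

For the last assertion, let $\mu$ annihilate (B-EP). Replace $B$ by its remainder, and divide $\hat\mu=FA+G$, where $G$ is a polynomial in $\tau$ of lower degree than $A$ with entire coefficients. Wherever $A(\zeta,\cdot)$ has simple roots, $G(\zeta,\cdot)$ is a multiple of $B(\zeta,\cdot)$. By continuity, $G=gB$ with $g$ holomorphic outside the common zeros of the coefficients of $B$. This set has codimension at least two, so $g$ is entire. Now (2) applies. □

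*Proof of Proposition 5.* (i) Let $\mu$ annihilate the polynomial solutions, and expand $\hat\mu=\sum\hat\mu_j$ in homogeneous rows. Finite-dimensional duality in each degree shows that the class of $\hat\mu_j$ lies in $N$. Hence $\mathrm{NF}(\hat\mu_j)\in L_J$ for any fixed $J\ge\deg_\tau B$. This row is homogeneous of degree $j$, and (5) bounds its norm by $C^{j+1}/j!$. So $G=\sum_j\mathrm{NF}(\hat\mu_j)$ is tangential. The conditions in Theorem 6(i) pass to locally uniform limits, so $\hat\mu\equiv G$ and $G$ is locally in $L_J$. Apply Lemma 7(b).

(ii) On $\{A_-=0\}$ we have $|e^{\zeta_1^2}|\le e^{(\operatorname{Re}\tau)_++|\operatorname{Re}\zeta_2|}$. Theorem 6(iii) gives a functional with $\hat\mu\equiv e^{\zeta_1^2}$. It annihilates $\mathrm{Exp}$ by (2). Its value on the wave $e^{sy_1+s^2t}$ is $e^{s^2}$, which is not tame. By Lemma 9(a), density fails.

For $A_+$, let $\mu(\mathrm{Exp})=0$. Testing on (B-EP) shows that $g(\zeta)=\hat\mu(\zeta,\zeta_1^2\pm i\zeta_2)$ does not depend on the sign. So $\hat\mu\equiv g$, and (1) gives

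$$|g(\zeta)|\le C(1+|\zeta|)^C\exp\big(C|\operatorname{Re}\zeta|+T(\operatorname{Re}(\zeta_1^2)-|\operatorname{Im}\zeta_2|)_+\big).$$

For $a>0$ and either sign, the function

$$\psi_a(\zeta_2)=\int_{\operatorname{Re}w=1}g(\pm\sqrt w,\zeta_2)\,e^{-aw-w^{3/4}}\,dw$$

is entire of exponential type. For $\zeta_2=i\xi$ with $\xi$ real, move the contour to $\operatorname{Re}w=1+|\xi|$. This gives $|\psi_a(i\xi)|\le Ce^{-a|\xi|/2}$. The Fourier transform of $\xi\mapsto\psi_a(i\xi)$ is then both analytic and compactly supported, so $\psi_a=0$.

By Lemma 9(a), $g(\cdot,\zeta_2)$ has exponential type for each $\zeta_2$. We already have $|g|\le Ce^{C|\zeta|}$ where $\operatorname{Re}(\zeta_1^2)\le0$. Phragmén–Lindelöf in the two remaining quadrants extends this bound, with larger constants independent of $\zeta_2$, to all $\zeta$. Thus $g$ has exponential type, and Theorem 1 gives $\mu(\mathrm{Sol})=0$. □
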